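# The Complexity of Observational Equivalence in Locally Identified SVARs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A locally identified structural vector autoregression (SVAR) can have several isolated, observationally equivalent solutions. This paper determines how hard it is to find them, in the worst case as the number $n$ of variables grows. We consider exactly $n(n-1)/2$ homogeneous restrictions, each on a single equation or shock, and classify models by the number of restrictions that must be moved between equations to obtain a recursive scheme. If this number is positive, every solution satisfying the rank condition has a companion. With one moved restriction, an approximate second solution can be computed from the first in polynomial time, but deciding whether a third solution exists is NP-hard. With two, computing an approximate second solution is PPA-complete. Both lower bounds hold for one fixed pattern of contemporaneous zeros at each size, well-conditioned covariance matrices and inverse-polynomial accuracy. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, one moved zero already rules out general polynomial-time methods for sampling the identified set or testing the sign of an impulse response, even where polynomially many observations suffice to determine that sign.

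## I Introduction

Rubio-Ramírez, Waggoner and Zha (2010, henceforth RWZ) showed how to solve an SVAR one equation at a time when its equations carry $n-1,n-2,\dots,0$ zero restrictions. Following Bacchiocchi and Kitagawa (2025, henceforth BK), we call every scheme with these counts *recursive*. The Cholesky ordering is a special case. Economic theory often allocates the same number of zeros differently. The likelihood can then have several peaks of equal height, with conflicting impulse responses.

BK argue that researchers report a single peak because no efficient method finds the others. They compute the whole identified set with a polynomial-system solver and build Bayesian and frequentist inference on its output. Their approach raises three questions. Can the identified set be computed efficiently? If not, can inference avoid computing it? And can a researcher who holds one solution at least find a second?

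We answer these questions for exactly $n(n-1)/2$ homogeneous restrictions, each on one equation or shock. The answers depend on the *displacement*, the number of restrictions that must be moved between equations to make the scheme recursive. Suppose that some solution satisfies the rank condition for local identification. Then:

| Displacement | Does a second solution exist? | Computing an approximate second solution from the first | Deciding whether a third exists |
|---|---|---|---|
| 0 (RWZ) | never | – | – |
| 1 | always | polynomial time | NP-hard |
| between 1 and $k$, for any $k\ge2$ or $k=\infty$ | always | PPA-complete | NP-hard |

PPA is the class of search problems whose solvability follows from a parity argument. A polynomial-time algorithm for the second solution would solve all of them. In particular, it would compute Nash equilibria of two-player games.

The lower bounds do not rest on failures of the rank condition or on extreme precision. They use only zeros in $A_0$, in a pattern that depends on nothing but the size of the model and its displacement. The covariance matrices have eigenvalues in $[1/2,3/2]$, and inverse-polynomial correlations between the computed shocks are tolerated. This robustness turns the computational result into a statistical one. A projection test can establish the sign of a response from polynomially many observations, while no valid polynomial-time test can do so unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

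These are worst-case results for growing $n$. They do not question the use of BK's algorithms in small systems.

### I.1 Related literature

RWZ characterize exact identification, subject to a correction by Bacchiocchi and Kitagawa (2021). Kocięcki (2013) studies the necessity of their rank condition. BK bound the number of solutions, and Kocięcki and Kolasa (2022) compute observationally equivalent points in DSGE models algebraically. The existence of a companion solution is a standard mod 2 degree argument, close to RWZ's necessity result. Our contribution concerns finding it.

The closest complexity result is due to Dörfler, van der Zander, Bläser and Liśkiewicz (2024). They prove that deciding uniqueness at a given covariance matrix is $\forall\mathbb R$-hard in linear causal models that allow correlated errors. Our shocks are uncorrelated and our systems have as many equations as unknowns. Deciding uniqueness at a point satisfying the rank condition is then trivial, and the difficulty lies in the search.

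Papadimitriou (1994) introduced PPA. Daskalakis, Goldberg and Papadimitriou (2009) and Chen, Deng and Teng (2009) showed that Nash equilibrium is complete for its subclass PPAD. Grigni (2001) connected PPA with non-orientable spaces. Filos-Ratsikas and Goldberg (2018) gave a PPA-complete problem whose input, like ours, contains no circuit. We reduce from the two-dimensional Tucker problem of Aisenberg, Bonet and Buss (2020).

Several tools are borrowed. Arithmetic is encoded in multilinear equations by Datta (2003) and in cross products by Herrmann, Sokoli and Ziegler (2013). Perrucci and Sabia (2007) prove hardness of detecting real roots of univariate straight-line programs. Our path-following argument is in the tradition of Eaves and Scarf (1976), and the recovery of digits in Lemma 2 adapts the classical step of Kitaev's (1995) phase estimation.

Section II sets out the framework and Section III gives examples. Section IV contains the main results, Section V their consequences for estimation and inference, and Section VI concludes. The main proofs are in Appendices A–C.

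## II Econometric framework

Consider
$$A_0y_t=a+\sum_{l=1}^pA_ly_{t-l}+\varepsilon_t,\qquad \varepsilon_t\sim N(0,I_n),$$
with reduced-form parameters $\phi=(B,\Sigma)$. Given $\phi$, the structural parameters are determined by a matrix $A_0$ with $A_0\Sigma A_0'=I_n$.

Let $a_j'$ be the $j$-th row of $A_0$. The lag coefficients of equation $j$ are $a_j'B_l$. The responses to shock $j$ at horizon $h$ are $C_h(B)\Sigma a_j$, where $C_h(B)$ is the moving-average coefficient. A homogeneous linear restriction on any of these objects is therefore linear in $a_j$.

Write the restrictions on equation $j$ as $a_j=U_jx_j$, where $U_j$ is $n\times d_j$ of rank $d_j\ge1$, and put $M_{ij}=U_i'\Sigma U_j$. For zeros in $A_0$, the matrix $U_j$ selects the included variables. Up to the signs of the shocks, the identified set consists of the tuples $x=(x_1,\dots,x_n)$ of nonzero vectors, each taken up to scale, such that
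$$E_{ij}(x)\equiv x_i'M_{ij}x_j=0,\qquad i<j.\tag{1}$$
We call these tuples *solutions*. We denote by $R_j(x)$ the matrix with rows $x_i'M_{ij}$, $i<j$.

**Definition 1 (Square system and displacement).** The system is *square* if $\sum_jd_j=n(n+1)/2$, so that there are $N=n(n-1)/2$ restrictions. Its *displacement* is $\sum_j\max(d_{(j)}-j,0)$, where $d_{(1)}\le\dots\le d_{(n)}$. It is *recursive* if the displacement is zero.

All systems below are square. Let $x^0$ be a solution, scaled to unit vectors, and write nearby tuples as $x^0+u$ with $u_j\perp x_j^0$. Let $J$ be the derivative of $E$ with respect to $u$ at zero. Let $\sigma$ be its least singular value, and let $\beta$ be the largest Frobenius norm of an $M_{ij}$.

**Definition 2 (Regular solution).** The solution $x^0$ is *regular* if $\sigma>0$. Its *isolating neighbourhood* is $\mathcal N=\{x^0+u:|u|<\sigma/\beta\}$.

The kernel of $J$ corresponds to the infinitesimal rotations of $A_0$ that preserve the restrictions. Regularity is thus the rank condition in Proposition 2 of BK.

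**Definition 3 (Approximate solution).** A tuple of nonzero vectors is a *$\delta$-solution* if $|E_{ij}(x)|\le\delta|x_i||x_j|$ for all $i<j$.

On $\mathcal N$ we have $|E(x^0+u)|\ge\sigma|u|-\beta|u|^2/\sqrt2\ge\sigma|u|/4$. Since $\sigma/\beta\le\sqrt{2n}$,
$$\text{every $\delta$-solution in $\mathcal N$ has } |u|\le 12n^2\delta/\sigma.\tag{2}$$
In particular, $x^0$ is the only solution in $\mathcal N$.

**Definition 4 (The problem SECOND).** The input is a square non-recursive system, a regular solution $x^0$ and a tolerance $\delta>0$, all rational and written in binary. The task is to find a $\delta$-solution outside $\mathcal N$.

As in the literature on equilibrium computation, accuracy refers to the residual in the equations. As $\delta\to0$, the outputs accumulate only at exact solutions other than $x^0$.

PPA consists of the search problems reducible in polynomial time to the following one. An exponentially large undirected graph of maximum degree two is given by a circuit that lists neighbours. Given one vertex of degree one, find another.

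## III Nearly recursive SVARs: two examples

### III.1 The New-Keynesian cycle

A leading example in BK has rows $a_1'=(*,*,0)$, $a_2'=(0,*,*)$ and $a_3'=(*,0,*)$. Its displacement is one. Choose $a_1$ and put $g=\Sigma a_1$. Generically, orthogonality to $a_1$ forces $a_2\propto(0,g_3,-g_2)'$ and $a_3\propto(g_3,0,-g_1)'$. The remaining condition $a_2'\Sigma a_3=0$ is a quadratic equation for the direction of $a_1$, so one simple real root implies another.

### III.2 A family of block models

For $k\in\{1,2\}$ and $m\ge2k+2$, the model $\mathcal M(k,m)$ has $n=m(m+3)/2$ variables and no lags. The first $m$ variables form a *base block*. The others are divided into $m$ blocks of sizes
$$k+1,\ 2,\ 3,\ \dots,\ m-1,\ m-k.$$
Equation $j\le m$ includes only the variables of block $j$. Equation $j>m$ includes the first $j$ variables.

The model is square and has displacement $k$. It arises from a recursive scheme by moving $k$ zeros from the first equation to the $m$-th. All our lower bounds concern these models, with only $\Sigma$ varying.

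## IV Finding observationally equivalent solutions

### IV.1 Existence

**Proposition 1 (A companion solution).** *A square non-recursive system with a regular solution has at least one other solution.*

*Proof.* See Appendix A. ∎

In a recursive system, by contrast, regularity makes each $R_j(x^0)$ have a one-dimensional kernel once the equations are ordered by $d_j$. The solution is then unique.

### IV.2 One moved restriction

Order the equations by $d_j$. Displacement one means that $d_j=j$ except for $d_a=a+1$ and $d_b=b-1$. Regularity forces $b\ge a+2$, as shown in Appendix A. Put $r=b-2$.

A *partial solution* $(x_1,\dots,x_r)$ imposes $r$ linear conditions on each of $x_{b-1},x_b\in\mathbb R^{r+1}$. Let $g(x)$ and $h(x)$ be the vectors of signed maximal minors of these two linear systems, and define
$$D(x)=g(x)'M_{b-1,b}\,h(x).$$
The function $D$ is even in each $x_j$. A shorter partial solution can always be *completed* to length $r$ by choosing successive unit vectors in $\ker R_j$.

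**Algorithm 1.**

1. Let $a^*$ be the last index in $\{a,\dots,r\}$ with $\dim\ker R_{a^*}(x^0)\ge2$. Keep $x_j=x_j^0$ for $j<a^*$, and rotate $x^0_{a^*}$ by an angle $\theta$ in a plane of that kernel. Complete at $\theta=\theta_0$ and $\theta=\pi-\theta_0$ for a small $\theta_0>0$. The two values of $D$ have opposite signs.
2. Bisect $[\theta_0,\pi-\theta_0]$, completing at each midpoint. Always retain two partial solutions with $D(x^+)\ge0\ge D(x^-)$.
3. For $j=a^*+1,\dots,r$, choose signs so that $x_j^{+\prime}x_j^-\ge0$. Bisect the arc between these two vectors in the same way, using the first $j-1$ vectors of $x^+$ and completing after position $j$.
4. The two partial solutions now nearly coincide, so $D$ is nearly zero. Solve approximately for $x_{b-1}$ and $x_b$, and then recursively for the remaining vectors.

Step 3 is needed because completions can jump as $\theta$ varies.

**Proposition 2 (The second solution at displacement one).** *For systems of displacement one, Algorithm 1 solves SECOND in polynomial time.*

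*Proof.* See Appendix A. ∎

Beyond the second solution, the identified set can encode any Boolean formula. By a *relative response* we mean a ratio $(\Sigma a_j)_v/(\Sigma a_j)_w$. This is the impact of shock $j$ on variable $v$ when its impact on variable $w$ is normalized to one.

**Proposition 3 (Universality at displacement one).** *There is a constant $c$ with the following property. Given a 3-CNF formula $\psi$ in $\ell$ variables, one can compute in polynomial time an integer $m$, a rational $\Sigma$ with eigenvalues in $[1/2,3/2]$, and relative responses $\eta_0,\dots,\eta_{\ell-1}$ of $\mathcal M(1,m)$ such that:*

*(i) every solution is regular;*

*(ii) at every $n^{-c}$-solution, $|\eta_i|\in[1,2]$ for all $i$, and the signs of the $\eta_i$ form a satisfying assignment of $\psi$;*

*(iii) every satisfying assignment is the sign vector of exactly two solutions.*

*In (ii), the numerator and denominator of each $\eta_i$ are at least $n^{-c}$ in absolute value when the $x_j$ are unit vectors. The shock and variables defining $\eta_0$ depend only on $m$.*

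*Proof.* See Appendix B. ∎

By Proposition 1, the multiplicity two in (iii) cannot be lowered to one.

### IV.3 Two moved restrictions

**Proposition 4 (The second solution in general).** *SECOND is PPA-complete. For some constant $c$, it remains PPA-hard for the models $\mathcal M(2,m)$ when the eigenvalues of $\Sigma$ lie in $[1/2,3/2]$, the known solution has $\sigma/\beta\ge n^{-c}$, and $\delta\ge n^{-c}$.*

*Proof.* See Appendix A for membership and Appendix C for hardness. ∎

With two moved zeros, the first equation ranges over a projective plane instead of a circle. An odd map from the sphere to $\mathbb C$ has a zero by the Borsuk–Ulam theorem. Multiplying it by a complex-valued linear form gives a function on the projective plane with one known zero, and every other zero solves the Borsuk–Ulam problem. The remaining equations of the SVAR are made to evaluate this product. The main difficulty is to resolve an exponentially fine grid while every equation is allowed an inverse-polynomial error.

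## V Consequences for estimation and inference

Given a formula $\psi$, let $\psi^+$ be the usual parsimonious 3-CNF encoding of
$$(s_0\wedge\text{all variables of $\psi$ are true})\ \vee\ (\neg s_0\wedge\psi).$$
Apply Proposition 3 to $\psi^+$, with $\eta=\eta_0$ corresponding to $s_0$. Exactly two solutions have $\eta>0$. The number with $\eta<0$ is twice the number of satisfying assignments of $\psi$.

**Corollary 1 (Estimation and sampling).** *Consider $\mathcal M(1,m)$ at covariance matrices with eigenvalues in $[1/2,3/2]$ for which all solutions are regular.*

*(a) Deciding whether the identified set is non-empty is NP-hard, and counting its points is #P-hard.*

*The following hold even when the identified set is known to be non-empty.*

*(b) It is NP-hard to decide whether there are more than two solutions, or whether $\eta$ takes both signs.*

*(c) Unless $\mathrm P=\mathrm{NP}$, no algorithm lists one approximation per solution in time polynomial in the input length and the number of solutions.*

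*(d) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time sampler reproduces, within total variation $1/10$, the law of the sign of $\eta$ under equal weights on the solutions.*

*(e) For some constant $c'$, it is NP-hard to find an admissible $A_0$ whose average Gaussian log-likelihood at sample covariance $\Sigma$ is within $n^{-c'}$ of the maximum.*

*Proof.* Part (a) follows from Proposition 3, and (b) from the construction of $\psi^+$. For (c), run the algorithm for the time allowed for two solutions. It halts with two outputs exactly when $\psi$ is unsatisfiable. For (d), a negative sign is drawn with probability at least $0.4$ if $\psi$ is satisfiable, and at most $0.1$ otherwise.

For (e), suppose that a solution exists, and let $\Gamma$ be the correlation matrix of $A_0\Sigma A_0'$. The loss in average log-likelihood is at least $-\frac12\log\det\Gamma\ge\frac12\max_{i\ne j}\Gamma_{ij}^2$. A near-maximizer is therefore an $n^{-c}$-solution, and Proposition 3(ii) extracts a satisfying assignment from it. ∎

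Part (d) concerns the draw from the identified set in BK's posterior sampler. The next result applies to any procedure, whether or not it computes the identified set.

Consider testing $H_0:\eta\le0$ from $T$ independent observations in $\mathcal M(1,m)$, with size taken over the $A_0$ whose $\Sigma$ has eigenvalues in $[1/2,3/2]$. Let $\mathcal S_n$ collect the $n\times n$ covariance matrices obtained from $\psi^+$ with $\psi$ unsatisfiable. At each of them the identified set consists of two regular points, both with $\eta\in[1,2]$.

**Corollary 2 (A gap between valid and computable inference).**

*(a) There is a constant $C$ such that, for $T\ge n^C$, a projection test has size at most $0.05$ and power at least $0.95$ throughout $\mathcal S_n$.*

*(b) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time test using polynomially many observations, each read to polynomially many digits, has size at most $0.05$ and power at least $0.06$ throughout $\mathcal S_n$ for all large $n$.*

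*Proof.* (a) Put $\delta=n^{-c-1}/4$, with $c$ from Proposition 3. Let $CS$ contain the covariance matrices within $\delta$ of the sample covariance in every entry. For large $C$, it contains the true $\Sigma$ with probability at least $0.95$. Reject if $\eta>0$ at every solution for every matrix in $CS$. This test has size at most $0.05$.

Suppose that $\Sigma\in\mathcal S_n\cap CS$. Every solution for a matrix in $CS$ is an $n^{-c}$-solution for $\Sigma$. Its responses under the two matrices differ by at most $n^{-c}/2$. Proposition 3 then gives $\eta>0$, so the test rejects.

(b) Given $\psi$, compute $\Sigma$ for $\psi^+$ and simulate the rounded Gaussian sample, up to negligible total variation. If $\psi$ is satisfiable, a solution with $\eta<0$ generates this distribution, so the rejection probability is at most $0.05$. Otherwise it is at least $0.06$. Repetition decides satisfiability with bounded error. ∎

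## VI Conclusion

For square systems of homogeneous restrictions, the computational boundary lies next to the recursive schemes. One moved zero leaves a second solution within reach, but makes the whole identified set and inference on it intractable under standard complexity assumptions. Two moved zeros make the second solution PPA-complete.

Methods with polynomial guarantees for large non-recursive SVARs must therefore use more than the rank condition, good conditioning and a count of restrictions close to the recursive one. Our block models are designed to be hard, and we make no claim about typical empirical models. Which economically motivated patterns of zeros admit efficient enumeration remains open.

## A Appendix: Existence and upper bounds

Let $L$ be the input length excluding $\delta$. The symbol $\Lambda$ denotes bounds of the form $2^{\mathrm{poly}(L)}$, which may change from line to line. By (2), it suffices to find, for any prescribed tolerance, an approximate solution at distance at least $1/\Lambda$ from $x^0$. A small enough tolerance, of polynomial bit length, then places it outside $\mathcal N$.

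### Proof of Proposition 1 and of membership in PPA

Change bases so that each $x_j^0$ is the first coordinate vector. This distorts distances and residuals by at most $\Lambda$. Let
$$X=\prod_j\partial[-1,1]^{d_j},$$
a closed piecewise linear manifold of dimension $N$. The group $\{\pm1\}^n$ acts freely on $X$, and a sign vector $\varsigma$ multiplies $E_{ij}$ by $\varsigma_i\varsigma_j$.

*A homotopy.* Let $M^1_{ij}$ be the $d_i\times d_j$ matrix with ones on its diagonal and zeros elsewhere. Define $E^t$ using $(1-t)M_{ij}+tM^1_{ij}$. Since the system is square and non-recursive, $d_{(j)}\le j-1$ for some $j$. The Gram matrix of $j$ unit vectors in $\mathbb R^{j-1}$ is singular, so it has an off-diagonal entry of size at least $1/(j-1)$. Hence $|E^1|\ge1/n$ on $X$.

*Discretization.* Take a symmetric cubical grid of mesh $\varrho$ on $X\times[0,1]$ and its barycentric subdivision. Simplices are chains of grid cubes, so neighbours can be computed in polynomial time. Label each vertex $(x,t)$ by $E^t(x)\in\mathbb R^N$.

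Near $x^0$, write $x_j=(1,u_j)$. Then $E^0=J_0u+q(u)$, with $J_0$ invertible and $q$ quadratic. Choose $\rho\in[1/\Lambda,1/8]$ so that $|q(u)|\le|J_0u|/4$ whenever $|u|_\infty\le4\rho$. Let $u^*$ be the barycentre of an $N$-simplex in $X\times\{0\}$ that contains $u=0$. At vertices with $t=0$ and $|u|_\infty\le3\rho$, replace the label by $J_0(u-u^*)$. Extend this change equivariantly.

*General position.* The vertices of a simplex are barycentres of cubes of distinct dimensions $e\in\{0,\dots,N+1\}$. At one canonical representative of each orbit of vertices, add
$$\epsilon\,(Z^e,Z^{2e},\dots,Z^{Ne}),\qquad Z=N!+1,$$
to the label, and extend equivariantly. Here $\epsilon>0$ is infinitesimal.

For any $N$ vertices of a simplex, the determinant of the perturbations is nonzero whatever signs their entries carry. Indeed, by the rearrangement inequality one term exceeds every other by a factor of at least $Z$. Any $N$ perturbed labels in a simplex are therefore independent. Their determinants are polynomials in $\epsilon$ of degree $N$, whose signs can be computed in polynomial time.

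*The graph.* Call an $N$-simplex a *door* if zero lies in the convex hull of its labels. The linear relations among the labels of an $(N+1)$-simplex form a plane, on which the $N+2$ coefficients are pairwise independent linear functionals. The cone of non-negative relations is thus trivial or has exactly two extreme rays. Each $(N+1)$-simplex consequently has zero or two doors.

Join simplices across interior doors and pass to orbits under sign changes. A simplex has at most one boundary facet, so the vertices of degree one correspond to the orbits of boundary doors.

Take $\varrho\le1/\Lambda$ small. There is no door at $t=1$. Among simplices at $t=0$ with all labels modified, the only doors form the orbit of the simplex containing $u^*$. A simplex with both modified and unmodified labels is not a door, because all its labels lie within $|J_0u|/2$ of $J_0u$ for one of its points $u\neq0$. Every other boundary door has a vertex that is a $\Lambda\varrho$-solution at distance at least $1/\Lambda$ from $x^0$.

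We therefore know one vertex of degree one, and any other solves SECOND. This proves membership. The construction also applies to real data, and $\rho$ does not depend on $\varrho$. Letting $\varrho\to0$ and using compactness proves Proposition 1. ∎

### Proof of Proposition 2

If $b<a$, the $\binom b2$ conditions among the first $b$ equations involve only $\binom b2-1$ unknowns, which contradicts regularity. So $b>a$, and the ordering of the $d_j$ gives $b\ge a+2$. The conditions among the first $b$ equations then form a square subsystem. It is regular because the rows of $J$ are independent.

*The sign change.* For $a^*<j\le r$, the matrix $R_j(x^0)$ has full row rank. The completion $x(\theta)$ is therefore smooth near $\theta=0$.

The vectors $g(x^0)$ and $h(x^0)$ cannot both vanish. If they did, $x_{b-1}$ and $x_b$ would each have a free direction with only one condition linking them, contradicting regularity. By symmetry, assume $h(x^0)\ne0$, and set $x_b(\theta)=h(x(\theta))$. The remaining conditions of the subsystem read $S(\theta)x_{b-1}=0$, where $S$ is square and $\det S(\theta)=\pm D(x(\theta))$.

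Regularity implies that $(\theta,x_{b-1})\mapsto S(\theta)x_{b-1}$ has an injective derivative, with $x_{b-1}$ taken up to scale. Hence $S(0)$ has corank one, and $\dot S(0)x^0_{b-1}$ lies outside its range. Jacobi's formula shows that $D(x(\theta))$ has a simple zero at $0$.

In affine charts, the tangent to $x(\theta)$ solves a rational linear system of polynomial size. The derivative of $D(x(\theta))$ at zero is therefore at least $1/\Lambda$ in absolute value. The nonzero singular values of the $R_j(x^0)$ are at least $1/\Lambda$, so the second derivative is at most $\Lambda$ for $|\theta|\le1/\Lambda$. We can thus choose $\theta_0\ge1/\Lambda$ so that $D(x(\pm\theta_0))$ have opposite signs and size at least $1/\Lambda$. Since $D$ is even in $x_{a^*}$, the angle $-\theta_0$ can be replaced by $\pi-\theta_0$. This justifies Step 1.

*The bisections.* Fix a working precision $\varrho$. Compute each kernel vector exactly from the preceding rational vectors, and round its normalization to precision $\varrho$. Evaluate $D$ exactly. Stop each bisection when its two vectors are within $O(\varrho)$ of each other.

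At the start of stage $j$, the first $j-1$ vectors of $x^+$ and $x^-$ agree within $O(\varrho)$. Each of $x_j^\pm$ was obtained by completing its own prefix, so it has residual at most $\Lambda\varrho$ against either prefix. The same holds along the arc between them, whose angle is at most $\pi/2$. Every tuple retained during this stage has one of these two prefixes. The errors therefore do not accumulate across stages.

After $O(n\log(1/\varrho))$ completions, $x^+$ and $x^-$ agree within $O(\varrho)$ in all positions. Hence $|D(x^+)|\le\Lambda\varrho$.

*The last step.* If $|h(x^+)|\ge\sqrt\varrho$, take $x_b=h/|h|$. The square matrix of conditions on $x_{b-1}$ then has determinant at most $\Lambda\sqrt\varrho$ in absolute value. Otherwise, choose any unit $x_{b-1}$ satisfying its first $r$ conditions. The square matrix of conditions on $x_b$ then has determinant $\pm x_{b-1}'M_{b-1,b}h$, which obeys the same bound.

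In either case, for small $\varrho$, the least singular value is at most $(\Lambda\sqrt\varrho)^{1/n}$. A kernel vector, or the longest column of the inverse, attains this bound within a factor $\sqrt n$. For $j>b$ there are $j-1$ conditions on $j$ coordinates, so the tuple can be completed.

A choice of $\log(1/\varrho)$ polynomial in $L$ and $\log(1/\delta)$ gives a $\delta$-solution. Its $a^*$-th vector makes an angle of at least $\theta_0/2$ with the line through $x^0_{a^*}$. ∎

## B Appendix: Computing with a covariance matrix

A *program* takes a unit vector $\xi=(\xi_0,\dots,\xi_k)$ and evaluates a list of nodes. The first nodes, at least two in number, read entries of $P=\xi\xi'$. Every later node computes
$$c_1vv'+c_2v+c_3v'+c_4$$
from the values $v,v'$ of two distinct earlier nodes, with rational constants. This permits copying, addition and multiplication. A choice of $k$ distinct output nodes defines a map $F:\mathbb{RP}^k\to\mathbb R^k$.

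A *$\tau$-run* at $\xi$ assigns to each node a value within $\tau$ of what its rule gives from the preceding assigned values. We use unit vectors $x_j$ throughout and compare them up to sign.

**Lemma 1 (Simulation).** *Let $k\in\{1,2\}$, and consider a program with $m-k-2$ nodes. Suppose that $H\ge1$ bounds its constants and all values in all $\tau_0$-runs, where $\tau_0\le1$. One can compute in polynomial time a rational $\Sigma$ for $\mathcal M(k,m)$, with eigenvalues in $[1/2,3/2]$, such that the following hold for some $K=(mH)^{O(1)}$.*

*(a) A vector $x_1$ extends to a solution if and only if $F(x_1)=0$. If its leading coordinate is nonzero, the extension is unique, and it is regular exactly when $x_1$ is a nondegenerate zero of $F$.*

*(b) For $\delta\le\tau_0/K$, every $\delta$-solution yields a $K\delta$-run at $x_1$ with outputs at most $K\delta$ in absolute value. Each node value is a relative response, with denominator at least $1/(4H)$ in absolute value.*

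*(c) Let $x^0$ be a solution with $x_1^0=(1,0,\dots,0)'$. Suppose that a $\delta$-solution as in (b) has $x_1$ and all node values within $\tau$ of those of $x^0$. Then it lies within $K(\tau+\delta)$ of $x^0$.*

*Proof.* We prescribe one bilinear form for each pair of blocks. Let $W$ be the symmetric matrix with these forms as its off-diagonal blocks and with zero diagonal blocks. Put
$$\Sigma=I+\kappa W,\qquad \kappa^{-1}=2\sum_{i,j}|W_{ij}|.$$
Its eigenvalues lie in $[1/2,3/2]$, and for $i<j\le m$ condition (1) says that the prescribed form vanishes.

*Input blocks $1,\dots,k+1$.* Pad their vectors with zeros to length $k+1$ and use the standard inner product. Then $x_1,\dots,x_{k+1}$ must form an orthonormal basis. Such a basis exists for every $x_1$. If the leading coordinate of $x_1$ is nonzero, it is the Gram–Schmidt basis of the flag $x_1^\perp\cap\mathbb R^j$, $2\le j\le k+1$, and is unique.

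*Node blocks $k+2,\dots,m-1$.* Name the $j$ coordinates of $x_j$ as follows: a scalar $w$, a vector $z\in\mathbb R^{k+1}$, and a scalar $y_i$ for each earlier node block $i$. One of them is designated as the value coordinate $v$. We write $w_i,v_i$ for the corresponding coordinates of an earlier $x_i$. The *default conditions* are
$$z'x_i=0\quad(i\le k+1),\qquad w_iy_i=0\quad(k+1<i<j).$$

For a node that reads $P_{rs}$, replace the condition for $i=1$ by $z'x_1=w\,(x_1)_s$, and let $v=z_r$. For an arithmetic node with predecessors $i,i'$, replace their two conditions by
$$w_iy_i=v_iw,\qquad w_{i'}y_{i'}=c_1v_{i'}y_i+c_2w_{i'}y_i+c_3v_{i'}w+c_4w_{i'}w,$$
and let $v=y_{i'}$.

Inductively, every $w_i$ is nonzero. The conditions on $x_j$ then have full row rank and give $x_j=w\hat x_j$. The nonzero entries of $\hat x_j$ are a one and either a column of $P$ or at most two node values. Thus $w\ne0$, and $v/w$ is the value of the node. The diagonal blocks of $\Sigma$ are identities, so $v$ and $w$ are also impact responses to shock $j$.

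*Block $m$.* Use the same coordinates, but omit $y_i$ for the $k$ output nodes. Impose $v_iw=0$ for those nodes and the default conditions otherwise. The defaults give $z=0$ and $y=0$, so $w\ne0$. The remaining conditions say that $F(x_1)=0$.

*The base block.* Give it coordinates $z\in\mathbb R^{k+1}$ and $y_i$, $k+2\le i\le m$, with the default forms. For $j>m$, orthogonality of $a_j$ to $a_1,\dots,a_m$ determines its base coordinates from its other coordinates. Indeed, the relevant $m\times m$ matrix is $\kappa$ times the direct sum of an orthogonal matrix and $\mathrm{diag}(w_i)$. The permitted vectors therefore form nested spaces $V_j$ of dimension $j-m$. The rows $a_{m+1},\dots,a_n$ are their unique Gram–Schmidt basis for the inner product $\Sigma$.

When the leading coordinate of $x_1$ is nonzero, every other vector is determined by linear conditions of full row rank. Eliminating these vectors leaves $F=0$, up to nonzero factors. This proves (a).

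For (b), the input vectors are orthonormal up to $\delta/\kappa$. Suppose that the earlier nodes form a $K\delta$-run and have $|w_i|\ge1/(4H)$. Solving the displayed conditions gives
$$x_j=w\hat x_j+e,\qquad |e|\le(mH)^{O(1)}\delta,$$
where $\hat x_j$ is computed from the actual preceding values. The bound on $e$ does not depend on $j$. A partial run can be continued exactly, so $|\hat x_j|\le2H$. For large $K$ we have $|e|\le1/2$, and hence $|w|\ge1/(4H)$. The ratio $v/w$ then obeys its rule within $4H|e|\le K\delta$. The same argument at block $m$ gives $|w|\ge1/2$, which bounds the outputs.

For (c), the input vectors are close to the coordinate vectors. The representation $x_j=w\hat x_j+e$ then gives the claim for $j\le m$. The matrix on the base coordinates has polynomially bounded inverse. So for $j>m$, the row $a_j$ lies within $(mH)^{O(1)}(\tau+\delta)$ of the space $V_j$ belonging to $x^0$.

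Project these rows onto those spaces, normalize them, and expand them in the Gram–Schmidt basis of $x^0$. This gives a triangular matrix $T$ with $T'T=I+\Delta$ and $\|\Delta\|\le(mH)^{O(1)}(\tau+\delta)$. We may assume that $\tau+\delta$ is small enough to make $\|\Delta\|\le1/2$, since otherwise the claim is trivial for large $K$. Comparing triangular parts in $T'=T^{-1}+\Delta T^{-1}$ shows that the off-diagonal entries of $T$ are $O(\|\Delta\|)$. This proves (c). ∎

### Proof of Proposition 3

Let $I_+=[1,2]$ and $I_-=[-2,-1]$. Fix a rational polynomial $p$ such that, on $[-5,5]$:

- $|p|<4$ everywhere, and $|p|>3$ outside the interiors of $I_\pm$;
- $p(\pm1)<-3$ and $p(\pm2)>3$;
- $|p'|>2$ on $I_\pm$.

A smooth function with these properties exists, and they persist under $C^1$ approximation.

For $\xi=(\cos\theta,\sin\theta)$, compute
$$t_0=8P_{00}-4=4\cos2\theta,\qquad t_*=3P_{01}=\tfrac32\sin2\theta,\qquad t_{i+1}=p(t_i)\quad(0\le i<\ell).$$
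For $i<\ell$, the sign of $t_i$ represents the $i$-th variable, and $\eta_i$ is the value of its node. We make $t_0$ the first arithmetic node, so that its position does not depend on $\psi$. Add a clause requiring $t_*>0$, and repeat literals so that each of the resulting $Q$ clauses has three.

Let $b(t)=(3-2t)/5$. Then $|b|\le0.2$ on $I_+$ and $1\le b\le1.4$ on $I_-$. For a clause $C$, put $\pi_C=\prod b(\varsigma t_i)$, where the product runs over its literals "$t_i$ has sign $\varsigma$". If all arguments lie in $I_\pm$, then $|\pi_C|<1/2$ when the clause is satisfied and $\pi_C\ge1$ when it is not.

Let $e$ be the least positive integer with $24Qe\,4^{-e}\le1/10$. The output is
$$F=t_\ell^2-1+2\sum_C\pi_C^{2e}.\tag{3}$$

*Approximate zeros.* The polynomial $p$ is fixed. In a $\tau$-run with small $\tau$, all $t_i$ therefore stay in $[-5,5]$ and satisfy $|t_{i+1}-p(t_i)|\le1/2$. Since $e=O(\log Q)$, the values and the error amplification in evaluating (3) from the $t_i$ are polynomially bounded. Lemma 1 thus applies with $H$ and $1/\tau_0$ polynomial.

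If the output and $\tau$ are inverse-polynomially small, the right side of (3) is at most $1/2$, so $|t_\ell|\le2$. Whenever $|t_{i+1}|\le2$ we have $|p(t_i)|<3$, and hence $t_i\in I_\pm$. By backward induction, $t_0,\dots,t_{\ell-1}$ all lie in $I_\pm$. Then $|\cos2\theta|\le1/2+O(\tau)$, which gives $t_*\in I_\pm$. A violated clause would make (3) at least one, so all clauses are satisfied. With Lemma 1(b), this proves (ii) and the bounds on the responses.

*Exact zeros.* Fix a satisfying assignment. Following the inverse branches of $p$, consider the directions $\xi$ with these signs, $t_*>0$ and $|t_\ell|\le2$. They form one arc, parametrized diffeomorphically by $t=t_\ell\in[-2,2]$.

Along this arc, $|dt_i/dt|\le1$ and $|dt_*/dt|\le1$, so $|d\pi_C/dt|\le3$. By the choice of $e$,
$$F=t^2-1+\varphi(t),\qquad 0\le\varphi\le\tfrac1{10},\qquad|\varphi'|\le\tfrac1{10}.$$
This function has exactly two zeros, both simple. At each of them $\cos\theta\ne0$. By (ii), every zero of $F$ lies on such an arc. Lemma 1(a) now gives (i) and (iii). ∎

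## C Appendix: PPA-hardness

### C.1 Resolving a fine grid with inaccurate gates

A *network* is an acyclic arrangement of gates from a fixed finite list of Lipschitz functions $[-2,2]^r\to[-1,1]$. Complex numbers are represented by pairs. We specify gates near their intended inputs and extend them elsewhere to Lipschitz functions with values in $[-1,1]$. In a *$\gamma$-noisy evaluation*, each gate may err by up to $\gamma$.

**Lemma 2 (Stable evaluation).** *Fix $d$ and a finite subset of the unit disc. Suppose that a Boolean circuit assigns a value $f(y)$ in this subset to each point $y$ of the grid $2^{-\ell-1}\mathbb Z^d/\mathbb Z^d$. One can build, in time polynomial in $\ell$ and the circuit size, a network with the following property.*

*For sufficiently small $\gamma$, every $\gamma$-noisy evaluation at $\theta\in[-1/2,1/2]^d$ returns a number within $O(\gamma)$ of a convex combination of values $f(y)$, $y\in Y$. In the maximum norm on the torus, $Y$ has diameter at most $2^{-\ell}$ and lies within $O(\gamma)+2^{-\ell}$ of $\theta$. A point of $Y$ can be read from the evaluation. The constants do not depend on $\ell$ or on the circuit.*

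*Proof.* Consider one coordinate. Compute $z_0=e^{2\pi\mathrm i\theta}$ and $z_{j+1}=z_j^2/|z_j|^2$ for $j<\ell$. In a noisy evaluation, $|z_j|=1+O(\gamma)$. The arguments $2\pi\theta_j$ of the $z_j$ satisfy $\theta_{j+1}=2\theta_j+O(\gamma)$ modulo one.

Starting from $\theta_\ell$, halve repeatedly, each time choosing the half nearest to $\theta_j$. Halving contracts the accumulated error. We obtain a number $\hat\theta$ such that, modulo one,
$$2^\ell\hat\theta=\theta_\ell,\qquad 2^j\hat\theta=\theta_j+O(\gamma)\quad\text{for all }j.$$

For each $p\in\{0,1\}$, the network sets $\varphi_\ell=p/2$ and computes backwards
$$b_j=\chi\big(-\mathrm{Re}(z_je^{-\pi\mathrm i\varphi_{j+1}})\big),\qquad \varphi_j=(\varphi_{j+1}+b_j)/2.$$
Here $\chi$ equals zero below $-1/4$ and one above $1/4$.

Suppose that $\theta_\ell$ is within $1/3$ of $p/2$ modulo one. Let $y$ be the nearest point to $\hat\theta$ with $2^\ell y=p/2$ modulo one. The fractional parts $y_j$ of $2^jy$ satisfy $y_j=(y_{j+1}+\beta_j)/2$, where the $\beta_j$ are binary digits of $y$. For $j<\ell$, the number $\theta_j$ is within $1/6+O(\gamma)$ of $y_j$. Therefore, if $|\varphi_{j+1}-y_{j+1}|\le3\gamma$,
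$$(-1)^{\beta_j}\,\mathrm{Re}(z_je^{-\pi\mathrm i\varphi_{j+1}})\ge\tfrac12-O(\gamma).$$
It follows that $|b_j-\beta_j|\le\gamma$ and $|\varphi_j-y_j|\le3\gamma$. By induction, every digit is recovered.

For each of the $2^d$ choices of $p$ across coordinates, feed the digits into a copy of the Boolean circuit. Use gates that are constant on the $1/4$-neighbourhoods of Boolean inputs, so that errors do not accumulate.

Finally, take a Lipschitz partition of unity $w_0+w_1=1$ on the circle, with $w_p$ supported within $1/3$ of $p/2$. Average the $2^d$ results using products of the weights $w_p(\theta_\ell)$. This step has a fixed number of inputs. Every copy with positive weight has evaluated $f$ at a grid point within $2^{-\ell}/3$ of $\hat\theta$. These points form $Y$. ∎

### C.2 Proof of hardness in Proposition 4

Aisenberg, Bonet and Buss (2020) prove that the following problem is PPA-complete. A Boolean circuit labels a square grid, whose side $Q$ is given in binary, with two pairs of opposite labels. Antipodal boundary points receive opposite labels. The task is to find two corners of one cell with opposite labels. We call such a cell a *Tucker cell*.

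**Step 1: a function on the projective plane.** Take the labels to be $\pm1,\pm\mathrm i$. Rescale the grid to $[-1,1]^2$ and interpolate bilinearly to obtain a function $G$. It is odd on the boundary, and $|G|\ge1/\sqrt2$ outside Tucker cells. Put $g_0=G(0)$. We may assume $|g_0|\ge1/2$, since otherwise a Tucker cell has been found.

For a unit vector $\xi=(\xi_0,\xi_1,\xi_2)$ with $\xi_0\ge0$, put
$$\zeta=\xi_1+\mathrm i\xi_2,\qquad s=|\zeta|^2=1-P_{00}.$$
Let $u(\xi)$ be the coordinatewise truncation of $\max(0,4s-2)\,(\xi_1,\xi_2)$ to $[-1,1]^2$. Define
$$F^*(\xi)=\max(\xi_0,\tfrac12)\;\zeta\;G(u(\xi)).$$
On the equator, $u$ is odd and lies on the boundary of the square. Hence $F^*(-\xi)=F^*(\xi)$ there, and $F^*$ is an $O(Q)$-Lipschitz function on $\mathbb{RP}^2$. Moreover,
$$|F^*(\xi)|\ge|\zeta|/4\quad\text{unless $u(\xi)$ lies in a Tucker cell.}\tag{4}$$

For $s\le1/2$ we have $F^*=g_0(P_{01}+\mathrm iP_{02})$. We can therefore write
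$$F^*=g_0(P_{01}+\mathrm iP_{02})+4sf,$$
where $f$ is $O(Q)$-Lipschitz, $|f|\le3/4$, and $f=0$ for $s\le1/2$.

**Step 2: a network for $f$.** Extend $f$ to symmetric matrices near the rank-one projections by evaluating it at the leading eigenvector. The spectral gap makes this extension $O(Q)$-Lipschitz and approximable in polynomial time. A Boolean circuit of polynomial size therefore computes it within $10^{-3}$ at nearby grid points, with values in a fixed finite set.

Apply Lemma 2 to the six entries of $P/4$. Take $\gamma$ to be a small absolute constant. Take $\ell=O(\log Q)$ so large that $2^{-\ell}\le\gamma$ and $f$ varies by at most $10^{-3}$ over $Y$. Every $\gamma$-noisy evaluation then returns a number $\Phi$ and determines a point $\hat\xi\in\mathbb{RP}^2$ with
$$\mathrm{dist}(\hat\xi,\xi)=O(\gamma),\qquad|\Phi-f(\hat\xi)|\le1/400.\tag{5}$$
Here $\hat\xi$ is the leading eigenvector at a grid point read from the evaluation.

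**Step 3: a program.** The network must be switched off near the known zero, since otherwise its fine digits could wander and make that solution ill-conditioned. Choose rational polynomials $\omega_1,\omega_2$ that approximate the following functions within $\gamma/10$ on $[0,1]$:

- $\omega_1$ approximates $\min(1,4s)$ and satisfies $\omega_1(0)=0$;
- $\omega_2$ approximates the piecewise linear function that is zero for $s\le1/4$ and one for $s\ge2/5$.

Approximate each gate $h$ in the finite list by a rational polynomial $\tilde h$, within $\gamma/10$ on its domain. Replace every gate by $\omega_1(s)\tilde h$, and let $\Phi$ now denote the resulting output. The two outputs of the program are the real and imaginary parts of
$$F=g_0(P_{01}+\mathrm iP_{02})+4s\,\omega_2(s)\,\Phi.$$

Each gate uses a bounded number of nodes. For an absolute constant $\tau_0$, all gate values in every $\tau_0$-run stay in $[-2,2]$. Lemma 1 therefore applies with $H$ an absolute constant, and gives $\Sigma$.

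At $\xi=(1,0,0)$, every gate value is zero and $F=0$. All node values there are rationals of bounded length. The corresponding solution $x^0$ can thus be computed in polynomial time, with rational representatives.

**Step 4: approximate solutions.** Let $\delta$ be a sufficiently small inverse polynomial. By Lemma 1(b), a $\delta$-solution gives a $\tau$-run at $\xi=x_1$ with output $O(\tau)$, where $\tau=K\delta$. There are two cases.

*Case $s\ge1/4$.* The run is a $\gamma$-noisy evaluation of the network, so (5) holds. If $f(\hat\xi)\ne0$, then $s>2/5$. In all cases, therefore, $\omega_2(s)f(\hat\xi)=f(\hat\xi)+O(\gamma)$. Consequently,
$$|F^*(\hat\xi)|\le\tfrac1{100}+O(\gamma+\tau)\le\tfrac1{50},$$
while $|\zeta(\hat\xi)|\ge0.49$. By (4), $u(\hat\xi)$ lies in a Tucker cell. We find one in polynomial time by approximating $\hat\xi$ and inspecting the cells near $\pm u(\hat\xi)$.

*Case $s<1/4$.* The first term of $F$ has modulus at least $0.4|\zeta|$. The second has modulus at most $0.1|\zeta|$, because $|\omega_2(s)|\le\gamma/10$. Hence $|\zeta|=O(\tau)$. Since $\omega_1(0)=0$, every gate value is then $O(\tau)$.

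Each node is computed from gate values and entries of $P$ in a bounded number of steps. All node values are therefore within $O(\tau)$ of those at $x^0$. By Lemma 1(c), the $\delta$-solution lies within $K'\delta$ of $x^0$, where $K'=n^{O(1)}$.

**Step 5: conditioning.** The last conclusion holds for all sufficiently small $\delta$. Apply it to $x^0+u$ as $u\to0$, which is a $(|Ju|+O(|u|^2))$-solution. This gives $\sigma\ge n^{-O(1)}$. In particular, $x^0$ is regular. Since $\beta\le\frac32\sqrt n$, the radius $\sigma/\beta$ of $\mathcal N$ is at least an inverse polynomial.

Choose an inverse-polynomial $\delta$ so small that every $\delta$-solution in the second case lies in $\mathcal N$. Every valid output of SECOND then falls under the first case and yields a Tucker cell. ∎
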